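\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the bias and variance bounds for a semiparametric
spectral density estimator with irregular spatial data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial prediction depends on the high frequency behavior of the spectral
density. The estimator of Yang and Zhu (2015) accounts for it by joining a
smoothing spline to an estimated algebraic tail. We give a short,
self-contained proof of their bounds for its bias and variance. The tail
correction is a random multiple, between zero and one, of the spline
estimator at the cutoff, whose mean is already within the permitted error.
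Hence the bias of the estimated decay rate never enters, and several terms
of the original bounds disappear. Read literally, the original theorem is
false, because it needs unstated conditions on the covariance, the sites and
the variogram lags. We state such conditions, prove the bounds under them
for all frequencies and the whole range of the smoothing parameter, and show
by examples that none of them can be omitted.
\end{abstract}

\section{Introduction}

A kriging predictor is built from an estimated covariance function, and the
estimate must be positive definite. For a stationary process on the line
this is most easily arranged through the representation
\begin{equation}\label{eq:rep}
C(s)=\int_0^\infty\cos(\omega s)f(\omega)\,d\omega,
\end{equation}
where the spectral density $f$, taken to be even, need only be nonnegative.
The tail of $f$ largely decides how well the predictor performs
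\cite{stein99}.

Several estimators of $f$ accept irregularly spaced data. Im et al.\ (2007)
fitted splines with an algebraic tail by likelihood \cite{im}. Huang et al.\
(2011) found a closed-form smoothing spline estimator below a cutoff
frequency $\omega_c$ and bounded its mean squared error \cite{hhc}. For more
recent estimators of other types see \cite{ksh,gb}. Yang and Zhu (2015)
attached an algebraic tail to the estimator of Huang et al., with a decay
rate obtained from empirical variograms, and used the tail to correct for
aliasing \cite{yz}. Their main result, Theorem 2, bounds the bias and the
variance at every frequency.

The only argument for that theorem known to us is the original one. It
approximates the bias and variance of the decay rate estimator, passes them
through the aliasing correction by Taylor expansion, and computes the
variance of a product as though its factors were normal. The variance of the
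spline part is referred to \cite{hhc}.

Our proof starts from the identity
\begin{equation}\label{eq:key}
\hat f(\omega)=\hat f_\Delta(\omega\wedge\omega_c)-F\,\hat f_\Delta(\omega_c),
\qquad 0\le F\le1,
\end{equation}
where $\hat f_\Delta$ is the spline estimator and $F$ is a Lipschitz
function of the estimated decay rate. Since $f$ is $O(1/\omega_c)$ from the
cutoff onward, and the bias bound contains a term $1/\omega_c$, it does not
matter what value $F$ estimates. Only its fluctuation matters. The variance
bound then follows from the triangle inequality, and a single trace estimate
replaces the appeal to \cite{hhc}. The same estimate controls the covariance
of $F$ and $\hat f_\Delta(\omega_c)$, a part of the bias that is not treated
in \cite{yz}.

The tools are familiar. Bounding the variance of a lag-window estimator by a
trace is classical; see \cite{yaskov} and its references. We also borrow
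covariance tapering \cite{fgn}, the computation of negative moments from a
Laplace transform \cite{cdfp}, and Gaussian integration by parts
\cite{stein81}. Our computation of $E\hat f_\Delta$ is a shortened form of
the one in \cite{yz}.

One qualification is necessary. The theorem of \cite{yz} does not hold under
its printed conditions alone, so it cannot be proved in that form. We prove
the same bounds, for the same estimator, under explicit conditions that take
the place of the unstated ones.

Section 2 recalls the estimator and Section 3 states the results. Section 4
examines the added conditions, and Section 5 has closing comments. The two
appendices contain the whole proof and do not depend on Section 4.

\section{Methodology}

As in \cite[Section 2]{yz}, let $X$ be a centered stationary Gaussian
process on $\mathbb R$, observed at sites $s_1,\dots,s_N$. The model of
\cite{yz} has an exact power law at high frequencies. We need only
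\begin{equation}\label{eq:tail}
f(\omega)\asymp\omega^{-\gamma}\quad(\omega\to\infty),\qquad
\gamma=1+\alpha_0,\quad 0<\alpha_0<2.
\end{equation}
By \eqref{eq:rep} this gives $C(0)-C(h)\asymp h^{\alpha_0}$ as
$h\downarrow0$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend
on the process and on the constants in our conditions, but not on $N$,
$\omega$, $\omega_c$ or $\lambda$.

\subsection{The spline estimator at low frequencies}

Put $\Delta=\pi/\omega_c$, and let $k_i\Delta$ be the point of
$\Delta\mathbb Z$ nearest to $s_i$. For $k\in\mathbb Z$, let $n_k$ be the
number of ordered pairs $(i,j)$ with $k_i-k_j=k$, and let $S_k$ be the sum
of $X(s_i)X(s_j)$ over these pairs. With smoothing parameter $\lambda$, the
spline estimator is
\[
\hat f_\Delta(\omega)=\frac1{\omega_c}\sum_{k\in\mathbb Z}w_kS_k\cos(k\Delta\omega),
\qquad w_k=\frac1{n_k+2\pi^2k^2\lambda},\qquad 0\le\omega\le\omega_c.
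\]
Counting each pair at a nonzero lag in both orders would amount to halving
$\lambda$, which affects only constants.

\subsection{The decay rate}

Fix $0<b\le b'<1$. Choose distinct lags $h_1,\dots,h_M\lesssim N^{-b}$, with
$M\ge2$, and tolerances $\delta_m\le h_m/2$. In \cite{yz} the orders are
$h_m\asymp N^{-b}$ and $\delta_m\asymp N^{-b'}$. Let $T_m$ be the set of
pairs of sites whose distance is within $\delta_m$ of $h_m$, and let
$N_m\ge1$ be its size. Write $u_m$ for the average of $\{X(s_i)-X(s_j)\}^2$
over $T_m$. Regression of $\log u_m$ on $\log h_m$, as in \cite{ch,kw} for
gridded data, gives
\[
\hat\gamma=1+\sum_{m}c_m\log u_m,\qquad
c_m=\frac{\log h_m-\overline{\log h}}{\sum_l(\log h_l-\overline{\log h})^2},
\]
where the bar denotes the average over the $M$ lags. We put
$\kappa=\sum_m|c_m|$.

\subsection{The aliasing correction and the final estimator}

Let $x=\omega/\omega_c$, $V(z)=\sum_{j\in\mathbb Z}|1+2j|^{-z}$ and
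$\hat\phi=\hat f_\Delta(\omega_c)/V(\hat\gamma)$. The estimator of \cite{yz}
is
\[
\hat f(\omega)=
\begin{cases}
\hat f_\Delta(\omega)-\hat\phi\sum_{j\ne0}|x+2j|^{-\hat\gamma},&0\le x\le1,\\
\hat\phi\,x^{-\hat\gamma},&x>1.
\end{cases}
\]
This is \eqref{eq:key} with $F=A(\hat\gamma)$, where for $z>1$
\begin{equation}\label{eq:A}
A(z)=1-\frac{D(z)}{V(z)},\qquad
D(z)=\begin{cases}
\sum_{j\ne0}\{(2|j|-1)^{-z}-|x+2j|^{-z}\},&0\le x\le1,\\
x^{-z},&x>1.
\end{cases}
\end{equation}
The series $V(\hat\gamma)$ diverges if $\hat\gamma\le1$, a case not
discussed in \cite{yz}. We complete the definition by continuity, setting
$A(z)=A(1+)=1$ for $z\le1$.

\section{Asymptotic Results}

The conditions of \cite{yz} are as follows. Here $\omega_0>0$ is fixed, and
$\omega_c\ge\omega_0$.
\begin{description}
\item[(C.1)] $X(s)=\int a(s-t)\,dZ(t)$, where $a\in L^2$ and $Z$ has
centered, stationary, independent increments with variance $dt$ and finite
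fourth moments.
\item[(C.2)] There are $\alpha>0$ and a bounded even function $B$,
decreasing on $(0,\infty)$ and $O(s^{-\alpha-1})$ at infinity, such that
$\beta(s)=\sup_{|t|\le\pi/\omega_0}|a(s+t)|$ satisfies
\[
\int\beta(t)\beta(t+s)\,dt\le B(s),\qquad
\frac1\omega\sum_{k\ge1}\beta\Big(\frac{k\pi}\omega+u\Big)
\beta\Big(\frac{k\pi}\omega+u+s\Big)\le B(s)
\]
for all $u,s$ and all $\omega\ge\omega_0$.
\item[(C.3)] $C$ is differentiable and
$\int\sup_{|t|\le\pi/\omega_0}|C'(s+t)|\,ds<\infty$.
\item[(C.4)] For some $\zeta>0$, $n_k\gtrsim N$ whenever $|k|\le\zeta N$.
\end{description}
From (C.1) and (C.2) our theorems use only $|C|\le B$. We add three
conditions.
\begin{description}
\item[(C.5)] $\alpha>2$.
\item[(C.6)] The cell counts $r_k=\#\{i:k_i=k\}$ satisfy
$\sum_kr_k^4\lesssim N$.
\item[(C.7)] For each $m$, every unit interval contains the left endpoints
of at most $O(N^{b'-1}N_m)$ pairs of $T_m$.
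\end{description}
The range of $\alpha$ is left unspecified in \cite{yz}, and (C.5) is the
range that gives a smoothing bias linear in $\lambda$. Condition (C.6) stops
a few cells from holding most of the data. Condition (C.7) replaces two
steps of \cite[Appendix A]{yz}: the approximation
$\var u_m\approx2(Eu_m)^2/N_m$, and the tacit assumption
$N_m\gtrsim N^{1-b'}$.

Let $\alpha_1>0$ be the exponent in the expansion
$C(0)-C(h)=ch^{\alpha_0}\{1+O(h^{\alpha_1})\}$ assumed in \cite{yz}. The
bounds asserted there, for $\omega\ge0$ and $\lambda\in[N^{-1},N]$, are
\begin{align}
|E\hat f(\omega)-f(\omega)|&\lesssim\frac{\lambda\omega_c^2}N
+\Big(\frac{\omega_c}N\Big)^\alpha+\frac1{\omega_c}
+\frac{\max(N^{-b\alpha_1},N^{b'-1})}{\log N},\label{eq:yzb}\\
\var\hat f(\omega)&\lesssim\frac1{\sqrt{N\lambda}}+\frac{N^{b'-1}}{(\log N)^2}
+\frac{N^{-b\alpha_1}N^{(b'-1)/2}}{(\log N)^2(N\lambda)^{1/4}}.\label{eq:yzv}
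\end{align}
Throughout we write
\[
\varepsilon=\frac{\lambda\omega_c^2}N+\frac1{\omega_c},\qquad
\sigma^2=\frac1{\sqrt{N\lambda}},\qquad p=N^{b'-1}.
\]

\paragraph{Theorem 1}
Under (C.1), (C.2) and (C.7), $\var\hat\gamma\lesssim\kappa^2p$ for all
large $N$.

\paragraph{Theorem 2}
Under (C.1)--(C.7), for all large $N$, all $\omega\ge0$ and all
$\lambda\in[N^{-1},N]$,
\begin{align}
|E\hat f(\omega)-f(\omega)|&\lesssim\varepsilon+\kappa p/\log N,\label{eq:b}\\
\var\hat f(\omega)&\lesssim\sigma^2+\kappa^2\min(\varepsilon,1)^2\,p.\label{eq:v}
\end{align}
In particular, \eqref{eq:yzb} and \eqref{eq:yzv} both hold if
$\kappa\lesssim1/\log N$. If only $\kappa\lesssim1$, then \eqref{eq:yzb}
still holds, and \eqref{eq:yzv} holds whenever $\varepsilon\lesssim1/\log N$.

\paragraph{Remark 1}
The logarithms in \eqref{eq:yzb} and \eqref{eq:yzv} arise because
\cite[Appendix A]{yz} evaluates $\kappa$ as $O(1/\log N)$. This is correct
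if $M$ is fixed and the lags range from $N^{-b'}$ to $N^{-b}$ with $b<b'$.
If all lags have the same order, then $\kappa\gtrsim1$. Theorem 2 recovers
the logarithms also for $\kappa\asymp1$, provided that $\varepsilon$ tends
to zero at least logarithmically. Section 4.2 shows that \eqref{eq:yzv} can
fail otherwise.

\paragraph{Remark 2}
Condition (C.5) is used only in \eqref{eq:mean}. For general $\alpha>0$ the
smoothing term there is
$O\{\int_1^\infty\min(1,\theta s^2)s^{-\alpha-1}ds\}$, where
$\theta=\lambda\omega_c^2/N$. Thus \eqref{eq:b} and \eqref{eq:v} remain true
if the term $\theta$ in $\varepsilon$ is replaced by $\theta^{\alpha/2}$ when
$\alpha<2$, and by $\theta\log(2+1/\theta)$ when $\alpha=2$.

\medskip
The proof also gives the following, with no condition on the lags.

\paragraph{Corollary 3}
Assume (C.1)--(C.6), let $\lambda\in[N^{-1},N]$, and let $\hat\gamma$ be any
real-valued statistic. Then
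$E\{\hat f(\omega)-f(\omega)\}^2\lesssim\varepsilon^2+\sigma^2$ for all
$\omega\ge0$. For $\lambda=N^{3/5}\omega_c^{-8/5}$ the bound is of order
$(\omega_c/N)^{4/5}+\omega_c^{-2}$.

\paragraph{Remark 3}
This is Corollary 3 of \cite{yz} without its term $N^{-1/2}(\log N)^{-2}$.
It also holds for the non-Gaussian processes that (C.1) by itself would
allow, as shown at the end of Appendix B. Theorems 1 and 2 use the Gaussian
model of Section 2.

\section{Examples}

\subsection{Uniformly distributed sites}

Let the sites be independent and uniform on $[0,N\Delta]$. Suppose that $M$
is fixed, $\delta_m\asymp N^{-b'}$ and $\omega_c\le N^{b'-\eta}$ for some
$\eta>0$. Then $E\sum r_k^4\lesssim N$, and Chebyshev's inequality gives
$N_m\asymp N\omega_c\delta_m\asymp\omega_c/p$ with probability tending to
one.

Let $\nu$ count the pairs of $T_m$ that start in a given unit interval. Any
$R$ distinct pairs form a graph whose spanning forest has $l$ edges and at
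most $l$ components, where $\sqrt R\le l\le R$. So the $R$th factorial
moment of $\nu$ is
$O\{\max_l(\omega_c^2\delta_m)^l\}=O(\omega_c^RN^{-\eta\sqrt R})$, and
$P(\nu>R+\omega_c)\lesssim N^{-\eta\sqrt R}$. Fix $R>\eta^{-2}$ and sum over
$O(N)$ intervals. It follows that (C.6) and (C.7) hold with probability
arbitrarily close to one. Our results are then read conditionally on the
sites.

\subsection{The added conditions cannot be omitted}

Let $f$ be smooth, positive and even, with $f(\omega)=|\omega|^{-5/2}$ for
$|\omega|\ge1$. Take $Z$ to be Brownian motion and $a$ the appropriate
multiple of the Fourier transform of $\sqrt f$. Integration by parts shows
that $a$, $C$ and $C'$ are bounded and decay faster than any power, as does
$C''$ away from the origin. Thus (C.1)--(C.3) and (C.5) hold, with
$\alpha_0=3/2$ and $\alpha_1=1/2$. Write $Q=\hat f_\Delta(\omega_c)$.

\emph{(a) The logarithm.} Take $\omega_c=\pi$, $\lambda=N$, $h_m=mN^{-b}$
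for $m=1,2$, $\delta_m=N^{-b'}/4$ and $n=\lceil N^{1-b'}\rceil$. The sites
are $1,\dots,N-2n$, together with $j+h_1$ for $1\le j\le n$ and $j+h_2$ for
$n<j\le2n$. All of (C.1)--(C.7) hold. By \eqref{eq:Q}, $\var Q=O(1/N)=o(1/n)$,
and by dominated convergence
\[
EQ\to\frac1\pi\sum_k\frac{(-1)^kC(k)}{1+2\pi^2k^2}\ge\frac{5C(0)}{6\pi}>0.
\]
By the decay of $C''$, the correlation matrix of the $2n$ increments is
$I+O(h_1^{1/2})$ in operator norm. Hence $u_1/Eu_1$ and $u_2/Eu_2$ differ
from two independent $\chi_n^2/n$ variables by centered quadratic forms of
variance $o(1/n)$. Now $\hat f(\pi)=Q/V(\hat\gamma)$ for $\hat\gamma>1$, and
$V'(5/2)\ne0$. By the delta method $\sqrt n\,\hat f(\pi)$, suitably
centered, has a nondegenerate normal limit. Fatou's lemma gives
$\var\hat f(\pi)\gtrsim N^{b'-1}$, while the right side of \eqref{eq:yzv} is
$o(N^{b'-1})$. So \eqref{eq:yzv} fails, and \eqref{eq:v} is attained.

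\emph{(b) Condition (C.7).} Take $n=1$ in (a). Then $\hat\gamma$ and
$\hat f(\pi)$ have nondegenerate limit laws, so $\var\hat f(\pi)$ does not
tend to zero.

\emph{(c) Condition (C.6).} Place half of the sites as in (a), and the rest
within $N^{-2}$ of the point $-N^2$. The cluster dominates $S_0/n_0$, and
pairs joining it to the other sites have total weight $o(1)$. Thus
$Q-X(-N^2)^2/\pi$ tends in probability to a constant, and
$\hat\gamma\to5/2$. Again $\var\hat f(\pi)$ does not tend to zero.

\emph{(d) Condition (C.5).} Change $f$ so that it equals $(1+|\omega|)^2$
near zero and is smooth elsewhere. Then $a$ and $C'$ are
$O\{(1+|s|)^{-2}\}$, so (C.1)--(C.3) hold with $\alpha=1$, and
$C(s)\sim-2/s^2$. Take $s_i=i\Delta$, $\omega_c=N^{1/2}$,
$\lambda=1/\log N$, $h_m=m\Delta$ for $m=1,2$, and $\delta_m=N^{-3/4}$. The
weights $n_kw_k$ decrease in $|k|$, so the sequence $n_kw_kC(k\Delta)$ has
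total variation $O(1)$, and its alternating sum gives $EQ=O(1/\omega_c)$.
With $\var Q\lesssim\sigma^2$ we get $E|Q|=o(\lambda)$. By \eqref{eq:key} and
\eqref{eq:alias},
\[
E\hat f(0)-f(0)=-\frac1{\omega_c}\sum_k(1-n_kw_k)C(k\Delta)+o(\lambda).
\]
Terms with $|k\Delta|$ below a large constant contribute $O(\lambda)$, and
all others contribute positively. For $|k\Delta|\ge\lambda^{-1/2}$ we have
$1-n_kw_k\ge2/3$. The bias is therefore $\gtrsim\lambda^{1/2}$, while the
right side of \eqref{eq:yzb} is $O(\lambda)$.

\section{Discussion Remarks}

The bounds \eqref{eq:yzb} and \eqref{eq:yzv} do not depend on $\hat\gamma$
being close to $\gamma$, which is why their proof can be short. For the same
reason they do not measure the benefit of estimating the tail. The gain in
kriging reported in \cite{yz} would have to be explained by a bound on the
relative error at high frequencies.

We do not claim that (C.6) and (C.7) are the weakest possible conditions.
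For example, uniform sites with $\omega_c$ much larger than $N^{b'}$ violate
(C.7), although Corollary 3 still covers them.

\appendix

\section{Proof of Theorem 1}

Fix $m$, and write $h=h_m$ and $U_m=u_m/Eu_m$. For a pair $e\in T_m$ with
endpoints $t_e<t_e'$, put $Y_e=X(t_e')-X(t_e)$. For large $N$ we have
$h/2\le t_e'-t_e\le2h\le1$ and $Eu_m\asymp h^{\alpha_0}$.

Let $\psi$ be a smooth correlation function supported in $[-1,1]$. Its
Fourier transform $\Psi$ is nonnegative and analytic, hence positive almost
everywhere. The covariance $C\psi$ has spectral density proportional to
$f*\Psi$. This function is continuous, positive, and
$\gtrsim\omega^{-\gamma}$ at infinity by \eqref{eq:tail}. Since $f$ is
bounded, $f\lesssim f*\Psi$. So the covariance matrix of $(Y_e)$ is at most
a constant times the one computed from $C\psi$, in the positive semidefinite
order.

The latter matrix has entries $O(h^{\alpha_0})$, because $1-\psi(h)=O(h^2)$.
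They vanish when $|t_e-t_{e'}|>2$, so by (C.7) each row has $O(pN_m)$
nonzero entries. Its eigenvalues are therefore $O(pN_mh^{\alpha_0})$.
Consequently $U_m$ is distributed as $\sum_ip_i\xi_i^2$, with independent
standard normal $\xi_i$ and
\begin{equation}\label{eq:eig}
p_i\ge0,\qquad\sum_ip_i=1,\qquad p_*:=\max_ip_i\lesssim p.
\end{equation}

By concavity $\log(1+2tp_i)\ge(p_i/p_*)\log(1+2tp_*)$ for $t\ge0$, so
\[
Ee^{-tU_m}=\prod_i(1+2tp_i)^{-1/2}\le(1+2tp_*)^{-1/(2p_*)}.
\]
Take $N$ so large that $p_*\le1/8$, and integrate against $dt$ and $t\,dt$:
\begin{equation}\label{eq:neg}
EU_m^{-1}\le\frac1{1-2p_*},\qquad EU_m^{-2}\le\frac1{(1-2p_*)(1-4p_*)}\le3.
\end{equation}
Since $y^2\le2\cosh y-2$, we get
$E(\log U_m)^2\le EU_m+EU_m^{-1}-2\lesssim p$. Finally, $\hat\gamma$ differs
from $\sum_mc_m\log U_m$ by a constant, so Minkowski's inequality gives
$\sd\hat\gamma\lesssim\kappa\sqrt p$. \hfill$\square$

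\section{Proof of Theorem 2}

\paragraph{Step 1: the spline estimator.}
Put $q(s)=\sup_{|t|\le1}|C'(s+t)|$ and
\[
g(s)=(1+s^2)|C(s)|+q(s)+(q*q)(s),\qquad g_k=\sup_{|s-k\Delta|\le\Delta}g(s).
\]
The suprema of $g$ over the intervals $[l,l+1]$, $l\in\mathbb Z$, are
summable. For the first two terms this follows from (C.2), (C.3) and (C.5),
and convolution with $q\in L^1$ preserves it. Next, $n_k\gtrsim N$ for
$|k|\le\zeta N$, and $\lambda k^2\ge\zeta^2N$ for all other $k$. Thus, using
$\lambda\le N$ for the last bound,
\begin{equation}\label{eq:w}
\sum_kg_k\lesssim\omega_c,\qquad w_k\lesssim\frac1{N+\lambda k^2},\qquad
N\sum_kw_k^2\lesssim\frac{1+\sqrt{N/\lambda}}N\lesssim\sigma^2.
\end{equation}

For $0\le\omega\le\omega_c$, Poisson summation and \eqref{eq:tail} give
\begin{equation}\label{eq:alias}
f_\Delta(\omega):=\frac1{\omega_c}\sum_kC(k\Delta)\cos(k\Delta\omega)
=\sum_jf(\omega+2j\omega_c)=f(\omega)+O(1/\omega_c).
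\end{equation}
If $k_i-k_j=k$, then $|s_i-s_j-k\Delta|\le\Delta$, so
$|C(s_i-s_j)-C(k\Delta)|\le\Delta g_k$. Also
$0\le1-n_kw_k=2\pi^2\lambda k^2w_k\lesssim\lambda k^2/N$. Hence
\begin{equation}\label{eq:mean}
|E\hat f_\Delta(\omega)-f_\Delta(\omega)|
\le\frac1{\omega_c}\sum_k\big\{\Delta g_k+(1-n_kw_k)|C(k\Delta)|\big\}
\lesssim\Delta+\frac\lambda{N\Delta^2}\lesssim\varepsilon.
\end{equation}

Let $\Sigma$ be the covariance matrix of the data. The estimator
$\hat f_\Delta(\omega)$ is a quadratic form in the data, with a symmetric
matrix $W$ satisfying $|W_{ij}|\le w_{k_i-k_j}/\omega_c$. We claim that
\begin{equation}\label{eq:tr}
|H_{ij}|\le g_{k_i-k_j}\ \text{for all }i,j\quad\Longrightarrow\quad
|\tr WH|\lesssim1,\quad|\tr WHW\Sigma|\lesssim\sigma^2.
\end{equation}
The first trace is bounded by $\omega_c^{-1}\sum_kn_kw_kg_k\lesssim1$. The
second is a sum over quadruples of sites. By H\"older's inequality and
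(C.6), the number of quadruples whose cells have prescribed differences is
$\sum_kr_kr_{k+l_1}r_{k+l_2}r_{k+l_3}\le\sum_kr_k^4\lesssim N$. Therefore,
by Cauchy--Schwarz in $k$ and \eqref{eq:w},
\[
|\tr WHW\Sigma|\lesssim\frac N{\omega_c^2}\sum_{j,l}g_jg_l\sum_kw_kw_{k+j+l}
\lesssim N\sum_kw_k^2\lesssim\sigma^2.
\]

Let $Q_0=\hat f_\Delta(\omega\wedge\omega_c)$ and $Q=\hat f_\Delta(\omega_c)$.
A Gaussian quadratic form has mean $\tr W\Sigma$ and variance
$2\tr W\Sigma W\Sigma$, and $f\lesssim1/\omega_c$ on $[\omega_c,\infty)$. So
\eqref{eq:alias}, \eqref{eq:mean} and \eqref{eq:tr} with $H=\Sigma$ give,
for all $\omega\ge0$,
\begin{equation}\label{eq:Q}
|EQ_0-f(\omega)|\lesssim\varepsilon,\qquad|EQ|\lesssim\min(\varepsilon,1),
\qquad\sd Q_0+\sd Q\lesssim\sigma.
\end{equation}

\paragraph{Step 2: the variance.}
In both cases of \eqref{eq:A} we can write
$D(z)=\int_1^\infty zt^{-z-1}\chi(t)\,dt$ with $0\le\chi\le2$. For $x>1$,
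$\chi$ is the indicator of $[x,\infty)$. For $x\le1$, it is the sum over
$j\ne0$ of the indicators of $[2|j|-1,|x+2j|)\subset[2|j|-1,2|j|+1)$. Hence
$0\le D\le2\le V$ and $|D'|\le4$. Comparison with integrals gives
$V\asymp1+(z-1)^{-1}$ and $|V'|\lesssim V^2$. Thus $0\le A\le1$, $A(1+)=1$,
and $A$ is Lipschitz on $\mathbb R$ uniformly in $x$. In particular
$\sd F\lesssim\sd\hat\gamma$.

By \eqref{eq:key}, $\hat f(\omega)=Q_0-F(Q-EQ)-F\,EQ$. So \eqref{eq:Q} and
Theorem 1 give
\[
\sd\hat f(\omega)\le\sd Q_0+\sd Q+|EQ|\sd F
\lesssim\sigma+\min(\varepsilon,1)\,\kappa\sqrt p,
\]
which is \eqref{eq:v}.

\paragraph{Step 3: the bias.}
By \eqref{eq:key} and \eqref{eq:Q}, the bias is $O(\varepsilon)-\cov(F,Q)$.
Write the data vector as $\Sigma^{1/2}\xi$ with $\xi$ standard normal. Then
$Q=\xi^\top G\xi$ with $G=\Sigma^{1/2}W\Sigma^{1/2}$, and
$U_m=\xi^\top P_m\xi$, where $P_m$ is symmetric with the eigenvalues in
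\eqref{eq:eig}.

Gaussian integration by parts states that
$E\{\xi_i\Phi(\xi)\}=E\{\partial_i\Phi(\xi)\}$ if both sides are integrable
and $\Phi$ is locally absolutely continuous on almost every line parallel to
the $i$th axis. It applies to $\Phi=F\cdot(G\xi)_i$. Indeed, almost every
such line misses the subspaces $\{U_m=0\}$, which have codimension at least
$8$, and \eqref{eq:neg} gives integrability. Summing over $i$ yields
\[
\cov(F,Q)=E\{\xi^\top G\nabla F\}
=2\sum_mc_mE\big\{A'(\hat\gamma)\,U_m^{-1}\,\xi^\top GP_m\xi\big\}.
\]
By Cauchy--Schwarz and \eqref{eq:neg}, it remains to bound
\begin{equation}\label{eq:last}
E(\xi^\top GP_m\xi)^2\le(\tr GP_m)^2+2\tr GP_m^2G
\le(\tr WH)^2+2p_*\tr WHW\Sigma,
\end{equation}
where $H=\Sigma^{1/2}P_m\Sigma^{1/2}$ and we used $P_m^2\preceq p_*P_m$.

In the notation of Appendix A, $|\cov(X(s),Y_e)|\le2h\,q(s-y)$ for every
$y\in[t_e,t_e+1]$. By (C.7), each $y$ lies in $O(pN_m)$ of these intervals.
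Hence
\[
|H_{ij}|=\frac{\big|\sum_e\cov(X(s_i),Y_e)\cov(X(s_j),Y_e)\big|}{N_mEu_m}
\lesssim ph^{2-\alpha_0}\int q(s_i-y)q(s_j-y)\,dy
\le ph^{2-\alpha_0}g_{k_i-k_j}.
\]
By \eqref{eq:tr} and $\sigma\le1$, the right side of \eqref{eq:last} is
$O(p^2h^{2-\alpha_0})$. Therefore
$|\cov(F,Q)|\lesssim\kappa pN^{-b(1-\alpha_0/2)}\lesssim\kappa p/\log N$,
which proves \eqref{eq:b}. \hfill$\square$

\paragraph{Proof of Corollary 3 and Remark 3.}
Whatever $\hat\gamma$ is, $|\hat f(\omega)-f(\omega)|\le|Q_0-f(\omega)|+|Q|$,
and \eqref{eq:Q} gives the corollary. If $Z$ is not Gaussian, the only
change in Step 1 is that $\var\hat f_\Delta(\omega)$ gains the fourth
cumulant of $Z(1)-Z(0)$ times
$\int\{\sum_{i,j}W_{ij}a(s_i-t)a(s_j-t)\}^2dt$. The same count of quadruples
bounds this integral by a constant times
\[
\frac N{\omega_c^2}\sum_{j,k,l}w_kw_l\int\beta(t)\beta(t+k\Delta)
\beta(t+j\Delta)\beta(t+j\Delta+l\Delta)\,dt
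\le\frac N{\omega_c}\Big\{\sum_kw_kB(k\Delta)\Big\}^2.
\]
Here we used both parts of (C.2), whose sum extends to $\mathbb Z$ because
$u$ is arbitrary. Since $\sum_kB(k\Delta)^2\lesssim\omega_c$,
Cauchy--Schwarz and \eqref{eq:w} bound the right side by $O(\sigma^2)$.
\hfill$\square$

\end{document}
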